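\documentclass[10pt]{article}
\usepackage[total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\sol}{\mathrm{SOL}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Energy Conservation in Discrete-Time Linear Complementarity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-stepping replaces a Linear Complementarity System (LCS) by a Discrete-Time Linear Complementarity System (DLCS), which solves one Linear Complementarity Problem (LCP) per step. We ask whether the DLCS can be chosen to conserve exactly the piecewise quadratic energy of a conservative LCS, as the trapezoidal rule does for a linear system. The answer depends on the class of the LCP matrix. If the LCS switches between modes, then no convergent scheme with a P-matrix or a positive semidefinite matrix conserves the energy, however large its LCP. In contrast, every conservative LCS has conservative schemes of every order whose matrices are Q-matrices and R$_0$-matrices. Their trajectories branch, and all branches converge. We also bound the size of the LCP from below, and we attain the bounds for mechanical systems with one compliant contact. For these systems and a small time step $h$, a consistent P-matrix scheme with $m$ complementarity variables has an optimal energy error of order $h^2 4^{-m}$ per step. Exact conservation with local error $O(h^2)$ takes $\log_2(1/h)+O(1)$ variables, and exact conservation with first-order convergence is possible with six.
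\end{abstract}

\section{Introduction}

A Discrete-Time Linear Complementarity System (DLCS) advances a state $x_k\in\R^n$ by the rule
\begin{subequations}\label{dlcs}
\begin{align}
x_{k+1} &= Ax_k+C\lambda_{k+1},\\
0\le\lambda_{k+1} &\perp Dx_k+F\lambda_{k+1}\ge 0,
\end{align}
\end{subequations}
where $\lambda_{k+1}\in\R^m$. We call $m$ the \emph{size} of the DLCS. Such systems are used to simulate the Linear Complementarity System (LCS)
\begin{subequations}\label{lcs}
\begin{align}
\dot x &= \tA x+\tC\lambda,\\
0\le\lambda &\perp \tD x+\tF\lambda\ge0,
\end{align}
\end{subequations}
where $\lambda\in\R^{n_c}$ and, throughout this paper, $\tF$ is a P-matrix. The main example is an elastic structure with compliant unilateral contacts,
\begin{equation}\label{mech}
\dot q=v,\qquad M\dot v=-Kq+J^T\lambda,\qquad 0\le\lambda\perp Jq+\tF\lambda\ge0,
\end{equation}
with $M$, $K$ and $\tF$ symmetric and positive definite. Its trajectories conserve
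\begin{equation}\label{mechV}
V=v^TMv+q^TKq+\lambda^T\tF\lambda .
\end{equation}
This function is quadratic in the state and the complementarity variables jointly. It is therefore an Extended Quadratic Lyapunov Function (EQLF) of the kind introduced by {\c C}amlibel, Pang and Shen~\cite{CPS06}.

Raghunathan and Linderoth~\cite{RL} developed the EQLF for the DLCS and studied its behavior under time-stepping. Their stability theorems need $F$ only to be a Q-matrix and an R$_0$-matrix, so that a state may have several successors, while their time-stepping results concern P-matrices. One of their test problems, \texttt{hem2}, is a compliant version of the two-cart system of~\cite{HSW} and has the form~\eqref{mech}. Their algorithm finds a strictly decreasing EQLF for its implicit Euler discretization, although the LCS loses no energy. For a linear system one removes such artificial dissipation by using the trapezoidal rule, which conserves every quadratic invariant. This leads to our question. \emph{Is there any DLCS, of any size, that approximates a conservative LCS and conserves its energy exactly?}

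The earlier work known to us examines particular families of schemes. Greenhalgh, Acary and Brogliato~\cite{GAB} study when $\theta$-methods preserve the dissipativity of an LCS. For rigid contact, failure of conservation is known for Newmark schemes with position constraints~\cite{KW} and for a class of symplectic schemes~\cite{KP}. It can be restored by imposing the constraints on the velocities, over an index set selected by a discontinuous test~\cite{Acary,LC}. For compliant contact, discrete gradients~\cite{CvW,Gonzalez} and quadratization~\cite{BDZ} conserve a discrete energy, but they use divisions or square roots and do not have the form~\eqref{dlcs}. For smooth systems there are impossibility theorems for symplectic methods~\cite{GM} and Runge--Kutta methods~\cite{Celledoni}. None of these results decides the question, since the matrices in~\eqref{dlcs} may be tailored to the given LCS and time step. We make three contributions.

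First, in \S\ref{sec:unique} we show that the answer is no when trajectories are unique, unless the LCS never switches between modes. The same holds for positive semidefinite $F$. We also prove lower bounds that relate the size, the accuracy and the energy error of an arbitrary DLCS.

Second, in \S\ref{sec:Q} we show that the answer is yes, for every conservative LCS and to any accuracy, in the matrix class of~\cite{RL}. Nonuniqueness of the LCP solution is thus what makes conservation possible. The construction uses folding, as in the theory of piecewise isometries~\cite{Brehm,PY}, together with the Solomon--Tits theorem.

Third, in \S\ref{sec:one} we give explicit schemes for systems with one contact. Two of them attain the lower bounds up to constant factors. Another has size six, conserves the energy and converges with order one.

\emph{Notation.} The Euclidean norm is $\|\cdot\|$, the unit coordinate vectors are $e_i$, and $t_+=\max(t,0)$. Entries of vectors and matrices are written $[x]_i$ and $[F]_{ij}$. Constants in $O(\cdot)$ depend only on the LCS and its energy.

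\section{Background}

This section fixes the terminology and states the results that we quote.

\subsection{Linear Complementarity Problems and Piecewise Linear Maps}

The problem $\lcp(g,F)$ asks for $\lambda$ with $0\le\lambda\perp g+F\lambda\ge0$, and $\sol(g,F)$ is its solution set. The matrix $F$ is a Q-matrix if this set is nonempty for all $g$, a P-matrix if it is a single point for all $g$, and an R$_0$-matrix if $\sol(0,F)=\{0\}$. The solution set is convex if $F$ is positive semidefinite~\cite{CPS}. It is connected if $F$ is an R$_0$-matrix and a P$_0$-matrix, the latter meaning that all principal minors are nonnegative~\cite{JG}.

The \emph{successor set} of $x$ in~\eqref{dlcs} is
\[
\Phi(x)=\{Ax+C\lambda \mid \lambda\in\sol(Dx,F)\}.
\]
We only consider systems in which every state has a successor. The DLCS is \emph{deterministic} if every state has exactly one.

A \emph{fan} is a finite family of polyhedral cones that covers $\R^n$, contains the faces of its members, and in which any two members meet in a common face. Its $n$-dimensional cones are \emph{cells} and its $(n-1)$-dimensional cones are \emph{walls}. A map is \emph{piecewise linear} (PL) if it is linear on each cone of some fan. PL maps are Lipschitz and positively homogeneous, and their compositions are PL.

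If $F_0\in\R^{m\times m}$ is lower triangular with unit diagonal, the unique solution $\lambda=\Lambda(g)$ of $\lcp(g,F_0)$ is given by $[\lambda]_i=(-[g]_i-\sum_{j<i}[F_0]_{ij}[\lambda]_j)_+$. Hence the maps of the form $G_0x+G_1\Lambda(D_0x)$ are exactly those that can be evaluated by linear operations and $m$ positive parts. We say that such a map \emph{has $m$ gates}. This link between rectifier networks and LCPs is well known~\cite{AFMP}.

\begin{lemma}\label{lem:pl}
\begin{enumerate}[(a)]
\item The graph of $\Phi$ is a union of $2^m$ polyhedral cones. If the DLCS is deterministic, then $\Phi$ is a PL map.
\item Every PL map has finitely many gates, and their number is bounded in terms of the numbers of its components and linear pieces. In particular, every PL map from $\R^n$ to $\R^n$ is the successor map of a DLCS with a P-matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose the vanishing member of each complementary pair and project the resulting cone to the variables $(x_k,x_{k+1})$. A convex cone that is the graph of a function is the graph of a linear function on its domain. For (b), each component of a PL map is a maximum of minima of its linear pieces~\cite{Ovch}, and $\max(s,t)=s+(t-s)_+$.
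\end{proof}

\subsection{Energies and Time-Stepping Schemes}

Since $\tF$ is a P-matrix, \eqref{lcs} is a differential equation $\dot x=f(x)$ with $f$ PL. Let $L$ be a Lipschitz constant of $f$ and let $\phi_t$, $t\in\R$, be the flow.

\begin{definition}
A function $V:\R^n\to\R$ is an \emph{energy} if $V(x)=x^TP_\sigma x$ on each cell $\sigma$ of some fan, with $P_\sigma$ symmetric and positive definite. The LCS is \emph{conservative} with energy $V$ if $V\circ\phi_t=V$ for all $t$.
\end{definition}

The function~\eqref{mechV} is an energy because $\lambda$ is a PL function of $q$. Along a trajectory of~\eqref{mech}, complementarity gives $\lambda^T(Jv+\tF\dot\lambda)=0$ for almost all $t$, and this says that $\dot V=0$. From now on the LCS is conservative with a fixed energy $V$.

For a DLCS and a time step $h>0$, define the \emph{local error} and the \emph{energy defect} by
\[
\eta=\sup\|y-\phi_h(x)\|,\qquad \epsilon=\sup|V(y)-V(x)|,
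\]
with both suprema taken over $\|x\|\le1$ and $y\in\Phi(x)$. The DLCS is \emph{conservative} if $\epsilon=0$.

\begin{definition}
A \emph{scheme} assigns a DLCS on $\R^n$ to each sufficiently small $h>0$. The size and the matrices may depend on $h$ in any way. The scheme is \emph{convergent} if $x_{\lfloor t/h\rfloor}\to\phi_t(x_0)$ as $h\to0$, for all $x_0$, all $t>0$ and all choices of trajectories.
\end{definition}

Runge--Kutta methods with uniquely solvable stage equations give PL maps, so they are schemes in this sense. The usual telescoping argument gives
\begin{equation}\label{global}
\|x_k-\phi_{kh}(x_0)\|\le e^{Lkh}\sum_{j<k}\|x_{j+1}-\phi_h(x_j)\|.
\end{equation}
Trajectories of a conservative scheme stay on a compact level set. Such a scheme therefore converges with order $p$ if $\eta=O(h^{p+1})$.

\subsection{Isotropic Subspaces}

A subspace is \emph{isotropic} for a quadratic form if the form vanishes identically on it. We need the following case of the Solomon--Tits theorem.

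\begin{lemma}[\cite{Vogtmann}; see also~\cite{AB}]\label{lem:ST}
Consider a real quadratic form of signature $(d,d)$ on a space of dimension $2d\ge4$. Let $\mathcal B$ be the simplicial complex whose vertices are the nonzero isotropic subspaces and whose simplices are the chains under inclusion. Then every continuous map from the $(d-2)$-sphere to $\mathcal B$ extends to the $(d-1)$-ball.
\end{lemma}

We also use relative simplicial approximation~\cite{Zeeman}. If a continuous map between finite complexes is simplicial on a subcomplex, then its restriction to that subcomplex has a simplicial extension to a subdivision of the domain in which the subcomplex is not subdivided.

\section{Conservation with Unique Trajectories}\label{sec:unique}

Fix a fan on whose cells $f(x)=A_\sigma x$ and $V(x)=x^TP_\sigma x$. Write $\|u\|_\sigma^2=u^TP_\sigma u$, and choose $\kappa_1,\kappa_2>0$ with $\kappa_1\|u\|\le\|u\|_\sigma\le\kappa_2\|u\|$ for all cells. We show that a conservative PL map preserves lengths measured in these norms, whereas the flow stretches some segment as it carries it through a wall.

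\subsection{Stretching at a Mode Switch}

A \emph{crossing from $\sigma$ to $\tau$} is a point $\bar x$ in the relative interior of a wall between the cells $\sigma$ and $\tau$ at which $f(\bar x)$ is transversal to the wall and points into $\tau$. The LCS \emph{switches} if it has a crossing with $A_\sigma\ne A_\tau$.

The system~\eqref{mech} switches whenever the contact force $J^T\lambda$ is not a linear function of $q$. Indeed, some wall then has $A_\sigma\neq A_\tau$. It lies in a hyperplane $c^Tq=0$, and the normal velocity $c^Tv$ does not vanish identically on it.

\begin{lemma}\label{lem:expand}
If the LCS switches, then there are a crossing from a cell $\sigma$ to a cell $\tau$ and a unit vector $u$ with $\|u\|_\tau>\|u\|_\sigma$.
\end{lemma}
\begin{proof}
Conservation gives $x^TP_\sigma A_\sigma x=0$ on each cell. Thus $P_\sigma A_\sigma$ is skew-symmetric and $\tr A_\sigma=0$. At a crossing with $A_\sigma\ne A_\tau$, the difference $A_\sigma-A_\tau$ vanishes on the wall and so has rank one. No skew-symmetric matrix has rank one, so $P_\sigma\ne P_\tau$ at this crossing.

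Suppose that the claim fails, so that $P_\sigma-P_\tau$ is positive semidefinite at every crossing from $\sigma$ to $\tau$. On $\sigma\cap\{V\le1\}$ the field $f$ is divergence-free and tangent to $\{V=1\}$. Its total flux through the flat part of the boundary is therefore zero. Multiply this flux by $\tr P_\sigma$ and sum over the cells to obtain
\[
\sum_{W}\int_{W\cap\{V\le1\}}(\tr P_\sigma-\tr P_\tau)\,c_W^Tf(x)\,dx=0,
\]
where the wall $W$ separates $\sigma$ from $\tau$ and its unit normal $c_W$ points into $\tau$. Each integrand is continuous and nonnegative. One of them is positive at a crossing with $P_\sigma\ne P_\tau$, which can be scaled into $\{V<1\}$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:stretch}
Suppose that the LCS switches. There are cells $\sigma,\tau$ and constants $\rho,\delta,h_0>0$ such that, for each $h\in(0,h_0)$, some segment $I_h\subset\sigma\cap\{\|x\|\le1\}$ of length $\rho h$ has the following properties.
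\begin{enumerate}[(a)]
\item Every point within distance $\rho h$ of $\phi_h(I_h)$ lies in $\tau$.
\item $\|\phi_h(x')-\phi_h(x)\|_\tau\ge\|x'-x\|_\sigma+\delta\|x'-x\|$ for all $x,x'\in I_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the crossing $\bar x$ and the vector $u$ of Lemma~\ref{lem:expand}, with $\|\bar x\|=1/2$. Near $\bar x$ the two cells are opposite half-spaces, and $\phi_{\pm h/2}(\bar x)=\bar x\pm\frac h2f(\bar x)+O(h^2)$. Hence, for some $\rho>0$ and all small $h$, the balls of radius $3\rho h$ about $\phi_{-h/2}(\bar x)$ and $\phi_{h/2}(\bar x)$ lie in $\sigma$ and $\tau$, respectively. Let $I_h$ start at $\phi_{-h/2}(\bar x)$ and have direction $u$. Gronwall's inequality gives
\[
\|\phi_h(x')-\phi_h(x)-(x'-x)\|\le(e^{Lh}-1)\|x'-x\|.
\]
For small $h$ this yields (a), and it yields (b) with $\delta=(\|u\|_\tau-\|u\|_\sigma)/2$.
\end{proof}

\begin{lemma}\label{lem:second}
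Let $\sigma,\tau$ be any cells, let $x,x'\in\sigma$ and $y,y'\in\tau$, and put
\[
\psi(s)=V(y+s(y'-y))-V(x+s(x'-x)).
\]
If $|\psi|\le\epsilon$ on $[0,1]$, then $\bigl|\,\|y'-y\|_\tau^2-\|x'-x\|_\sigma^2\,\bigr|\le8\epsilon$.
\end{lemma}
\begin{proof}
The difference of squares is the leading coefficient of the quadratic polynomial $\psi$. That coefficient equals $2\psi(0)-4\psi(1/2)+2\psi(1)$.
\end{proof}

\subsection{Nonexistence of Conservative Schemes}

We can now determine when conservation is compatible with unique trajectories.

\begin{theorem}\label{thm:rigid}
For a conservative LCS the following are equivalent.
\begin{enumerate}[(i)]
\item There is a convergent conservative scheme that, for arbitrarily small $h$, has only connected successor sets.
\item The LCS does not switch.
\item For every $h>0$, the flow $\phi_h$ is the successor map of a DLCS with a P-matrix.
\end{enumerate}
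In particular, an LCS that switches has no convergent conservative scheme whose matrices $F$ are P-matrices, or positive semidefinite, or both P$_0$-matrices and R$_0$-matrices.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i).

Assume (i). A successor set is a finite union of convex sets and lies in a level set of $V$. A level set contains no segment, because $V$ is strictly convex on each cell. Successor sets are thus finite, and the connected ones are points. By Lemma~\ref{lem:pl}(a), along a sequence $h\to0$ the scheme consists of PL maps $T_h$ with $V\circ T_h=V$.

Define the length of a polygonal path by cutting it into edges that each lie in a cell $\sigma$ and adding the norms $\|\cdot\|_\sigma$ of the edges. By Lemma~\ref{lem:second} with $\epsilon=0$, an edge that lies in two cells gets the same value from both. Let $\dist(x,x')$ be the infimum of the lengths of polygonal paths from $x$ to $x'$. This is a metric, and it lies between $\kappa_1\|x'-x\|$ and $\kappa_2\|x'-x\|$. Any path can be cut so finely that $T_h$ maps each edge affinely into a cell. Lemma~\ref{lem:second} then shows that $T_h$ preserves its length. Hence neither $T_h$ nor its iterates increase $\dist$, and convergence gives
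\begin{equation}\label{nonexp}
\dist(\phi_t(x),\phi_t(x'))\le\dist(x,x')\qquad\text{for all } x,x' \text{ and } t>0.
\end{equation}
Suppose that the LCS switches. Fix $t\in(0,h_0)$ and take distinct $x,x'\in I_t$ in Lemma~\ref{lem:stretch}. A path from $\phi_t(x)$ that leaves $\tau$ has length at least $\kappa_1\rho t$. If $x'$ is close to $x$, the left side of~\eqref{nonexp} therefore equals $\|\phi_t(x')-\phi_t(x)\|_\tau$. The right side is at most $\|x'-x\|_\sigma$. This contradicts Lemma~\ref{lem:stretch}(b), and (ii) follows.

Assume (ii). Let $\Sigma$ be the union of the cones of the fan of dimension at most $n-2$. The set $\{\phi_t(x)\mid t\in\R,\ x\in\Sigma\}$ has measure zero, since the flow is locally Lipschitz in $(t,x)$. Take $x$ outside this set and in the interior of a cell $\sigma$. Let $W$ be a wall whose two cells have different matrices. It contains no crossing, so $f$ is tangent to $W$. The trajectory of $x$ can meet $W$ only in its relative interior. By uniqueness of solutions, the set of times spent in $W$ is then both open and closed. It does not contain $0$, so it is empty. Thus $f$ is linear near every point of the trajectory, its matrix is constant along the trajectory, and $\phi_h(x)=e^{hA_\sigma}x$. By continuity this formula holds on all of $\sigma$. So $\phi_h$ is PL, and Lemma~\ref{lem:pl}(b) gives (iii).
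\end{proof}

The derivation of~\eqref{nonexp} needs only that $x_0\mapsto x_k$ is PL and conserves $V$. It therefore covers linear multistep methods with PL starting values as well.

One may also let the conserved function depend on $h$. For instance, Lagarias and Rains~\cite{LR} found planar area-preserving PL maps whose invariant curves consist of conic arcs. Suppose that a convergent deterministic scheme conserves energies $V_h$ that admit common constants $\kappa_1,\kappa_2$. The proof above then shows that $\phi_t$ is $(\kappa_2/\kappa_1)$-Lipschitz for all $t>0$, which fails if the LCS has a single unstable trajectory. Definiteness of the pieces matters here. One can always approximate $\{V=1\}$ by a star-shaped polyhedral sphere, approximate $\phi_h$ by a piecewise affine self-map of that sphere, and extend homogeneously. Theorem~\ref{thm:rigid} thus does not say that the energy of a deterministic scheme must drift.

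\subsection{Lower Bounds on the Size of the LCP}

The same mechanism limits approximate conservation.

\begin{theorem}\label{thm:lower}
Suppose that the LCS switches. There are $c_1,h_0>0$ such that for all $h\in(0,h_0)$ and all $m$,
\begin{enumerate}[(i)]
\item every DLCS of size $m$ satisfies $\eta+\sqrt\epsilon\ge c_1h\,2^{-m}$, and
\item every deterministic DLCS of size $m$ satisfies $\eta+2^m\sqrt\epsilon\ge c_1h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the notation of Lemma~\ref{lem:stretch}. Taking $c_1\le\rho$, we may assume $\eta\le\rho h$. All successors of points of $I_h$ then lie in $\tau$. For $x,x'\in I_h$ with successors $y,y'$, Lemma~\ref{lem:stretch}(b) gives
\begin{equation}\label{below}
\|y'-y\|_\tau\ge\|x'-x\|_\sigma+\delta\|x'-x\|-2\kappa_2\eta .
\end{equation}
The cones of Lemma~\ref{lem:pl}(a) project onto $2^m$ closed convex sets that cover $I_h$. We can thus cut $I_h$ into at most $2^m$ consecutive segments, each contained in one of these sets. Let $[x,x']$ be such a segment, and lift its endpoints to points $(x,y)$ and $(x',y')$ of the corresponding cone. The segment between the lifts lies in the graph of $\Phi$. Lemma~\ref{lem:second} therefore gives
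\begin{equation}\label{above}
\|y'-y\|_\tau\le\|x'-x\|_\sigma+\sqrt{8\epsilon}.
\end{equation}
Comparing~\eqref{below} with~\eqref{above} on the longest segment yields $\delta\rho h2^{-m}\le2\kappa_2\eta+\sqrt{8\epsilon}$, which proves (i). If the DLCS is deterministic, the lifts of consecutive segments share their endpoints. Sum~\eqref{above} over the segments, use the triangle inequality, and compare with~\eqref{below} for the endpoints of $I_h$. This yields $\delta\rho h\le2\kappa_2\eta+2^m\sqrt{8\epsilon}$, which proves (ii).
\end{proof}

\section{Conservation with $F$ a Q-matrix and an R$_0$-matrix}\label{sec:Q}

We look for a successor map of the form $\beta\circ\alpha^{-1}$, where $\alpha$ and $\beta$ are PL and $V\circ\alpha=V\circ\beta$. Folds in $\beta$ let a length-preserving map imitate a contraction. Folds in $\alpha$ let it imitate an expansion, and they make it multivalued.

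\subsection{Matching Two Energies}

The first lemma is a uniform version of the finite termination of the reflection method of Motzkin and Schoenberg~\cite{MS}.

\begin{lemma}\label{lem:fold}
Let $\sigma$ be a polyhedral cone with nonempty interior in a Euclidean space $E$. There is a PL map $\Pi:E\to\sigma$ that preserves the norm and is the identity on $\sigma$.
\end{lemma}
\begin{proof}
Write $\sigma=\{x\mid a_i^Tx\ge0,\ i=1,\dots,N\}$ with $\|a_i\|=1$. The fold $\Pi_i(x)=x+2(-a_i^Tx)_+a_i$ is PL, preserves the norm and fixes $\sigma$ pointwise. Call $\Pi_N\circ\dots\circ\Pi_1$ a sweep. We show by induction on $N$ that a fixed number of sweeps maps $E$ into $\sigma$. The case $N=1$ is clear.

The folds act only on the component of $x$ in the span of the $a_i$. We may thus assume that the $a_i$ span $E$ and that $\|x\|=1$. Then $\gamma=\min_{\|x\|=1}\max_i|a_i^Tx|$ is positive. Choose a unit vector $e$ in the interior of $\sigma$ and put $c=\min_ia_i^Te>0$. A fold that moves $x$ by a distance $s$ increases $e^Tx$ by at least $cs$. The total distance moved in any number of sweeps is therefore at most $2/c$.

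Let $k\ge1$ sweeps suffice for each subfamily of $N-1$ inequalities, and group the sweeps into blocks of $k$. In one of the first $\lfloor2/(c\gamma)\rfloor+1$ blocks the total distance moved is less than $\gamma$. Some index $i$ has $|a_i^Tx|\ge\gamma$ at the start of this block, so $a_i^Tx$ keeps a strict sign during the block. The sign is positive, because $a_i^Tx\ge0$ just after $\Pi_i$ is applied. Hence $\Pi_i$ acts trivially during the block. By induction the other inequalities also hold at the end of the block, and the point then lies in $\sigma$.
\end{proof}

\begin{proposition}\label{prop:match}
Let $V$ and $V'$ be energies that are quadratic on every cone of a fan of simplicial cones. There are PL maps $\alpha,\alpha':\R^n\to\R^n$ that send each cone of the fan into itself and satisfy
\[
V(\alpha(w))=V'(\alpha'(w))>0\qquad\text{for all } w\ne0 .
\]
\end{proposition}
\begin{proof}
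We define $\Gamma=(\alpha,\alpha')$ on the cones in order of increasing dimension. On a ray put $\alpha(w)=w$ and $\alpha'(w)=\sqrt{V(w)/V'(w)}\,w$. Now let $\sigma$ have dimension $d\ge2$, and suppose that $\Gamma$ has been defined on its relative boundary. The restrictions of $V$ and $V'$ to $\sigma$ extend to positive definite quadratic forms $Q$ and $Q'$ on the span $E$ of $\sigma$. Let $\mathcal B$ be the complex of Lemma~\ref{lem:ST} for the form $Q(x)-Q'(x')$ on $E\times E$.

Let $\Delta$ be the $(d-1)$-simplex spanned by the generators of $\sigma$. Triangulate $\partial\Delta$ so that $\Gamma$ is linear on the cone over each simplex $s$. The form vanishes on the convex cone generated by $\Gamma(s)$, and hence on its span $S(s)$. This span is nonzero, so it is a vertex of $\mathcal B$. The assignment $s\mapsto S(s)$ respects inclusion. It therefore defines a simplicial map from the barycentric subdivision of $\partial\Delta$ to $\mathcal B$. By Lemma~\ref{lem:ST} this map extends continuously to $\Delta$, and by compactness the image lies in a finite subcomplex. Relative simplicial approximation now gives a triangulation of $\Delta$ that extends the subdivision of $\partial\Delta$, and a nonzero isotropic subspace $S_v$ for each of its vertices $v$. The subspaces on any simplex form a chain, and $\Gamma(v)\in S_v$ for $v\in\partial\Delta$.

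The linear functionals that are positive on $(\sigma\times\sigma)\setminus\{0\}$ form a nonempty open set. Choose one, $\ell$, that vanishes identically on none of the finitely many $S_v$. For each interior vertex choose $z_v\in S_v$ with $\ell(z_v)>0$, and put $z_v=\Gamma(v)$ for $v\in\partial\Delta$. Extend $v\mapsto z_v$ linearly to the cone over each simplex. The resulting map agrees with $\Gamma$ on the boundary of $\sigma$. On each simplex its values lie in the largest subspace of a chain, so they satisfy $Q(x)=Q'(x')$. They are nonzero because $\ell$ is positive on them.

These values need not lie in $\sigma\times\sigma$. Apply Lemma~\ref{lem:fold} to $\sigma$ once with the norm given by $Q$ and once with the norm given by $Q'$, and compose the two components with the resulting maps. This brings the values into $\sigma\times\sigma$. It changes neither $Q(x)$, nor $Q'(x')$, nor the boundary values, so it gives the required extension of $\Gamma$ to $\sigma$.
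\end{proof}

\subsection{Construction of the DLCS}

That PL equations can be rewritten as LCPs goes back to Eaves and Lemke~\cite{EL}. We need a version that controls the class of the matrix.

\begin{lemma}\label{lem:realize}
Let $\alpha,\beta:\R^n\to\R^n$ be such that the map $(\alpha,\beta)$ has $k$ gates. Suppose that
\begin{equation}\label{homotopy}
(1-t)w+t\alpha(w)\ne0\qquad\text{for all } w\neq0,\ t\in[0,1].
\end{equation}
Then $\Phi(x)=\beta(\alpha^{-1}(x))$ for a DLCS of size $k+2n$ whose matrix $F$ is a Q-matrix and an R$_0$-matrix.
\end{lemma}
\begin{proof}
After adding the $2n$ gates $(\pm[w]_i)_+$, every linear function of $w$ is a combination of gates. We can then write $\alpha(w)=w+C_1\Lambda(D_0w)$ and $\beta(w)=C_2\Lambda(D_0w)$, where $\Lambda$ belongs to a unit lower triangular matrix $F_0$. Put
\[
A=0,\qquad C=C_2,\qquad D=D_0,\qquad F=F_0-D_0C_1 .
\]
A vector $\lambda$ solves $\lcp(g,F)$ if and only if $\lambda=\Lambda(g-D_0C_1\lambda)$. For $g=D_0x$, the substitution $w=x-C_1\lambda$ shows that the solutions are the vectors $\Lambda(D_0w)$ with $\alpha(w)=x$. This proves the formula for $\Phi$. Since $\alpha^{-1}(0)=\{0\}$, it also shows that $F$ is an R$_0$-matrix.

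For arbitrary $g$, a fixed point of $w\mapsto-C_1\Lambda(g+D_0w)$ gives the solution $\lambda=\Lambda(g+D_0w)$. By Schaefer's fixed point theorem, it suffices to bound the solutions of $w=-tC_1\Lambda(g+D_0w)$ uniformly in $t\in[0,1]$. They satisfy
\[
(1-t)w+t\alpha(w)=tC_1\bigl(\Lambda(D_0w)-\Lambda(g+D_0w)\bigr).
\]
The right side is bounded because $\Lambda$ is Lipschitz. By~\eqref{homotopy}, homogeneity and compactness, the norm of the left side is at least a fixed positive multiple of $\|w\|$. Hence $F$ is a Q-matrix.
\end{proof}

Proposition~\ref{prop:match} and Lemma~\ref{lem:realize} together give the main existence result.

\begin{theorem}\label{thm:flex}
For every conservative LCS, every $h>0$ and every $\eta_0>0$, there is a conservative DLCS with local error at most $\eta_0$ whose matrix $F$ is a Q-matrix and an R$_0$-matrix. In particular, for every $p$ there is a conservative scheme in this class all of whose trajectories converge with order $p$.
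\end{theorem}
\begin{proof}
Let $\gamma>0$, and let $T$ be the $N$-th iterate of $x\mapsto x+(h/N)f(x)$. For large $N$ the map $T$ is a PL homeomorphism, and $\|T(u)-\phi_h(u)\|\le\gamma$ for all unit vectors $u$. The linear pieces of $T$ are invertible, so $V'=V\circ T$ is an energy. Choose a fan of simplicial cones on which $V$ and $V'$ are quadratic, so fine that two unit vectors in one cone are at distance at most $\gamma$. Take $\alpha,\alpha'$ from Proposition~\ref{prop:match} and put $\beta=T\circ\alpha'$.

For $w\ne0$, the vectors $w$ and $\alpha(w)$ are nonzero and lie in one simplicial cone, so~\eqref{homotopy} holds. The DLCS given by Lemma~\ref{lem:realize} is conservative because $V\circ\beta=V\circ\alpha$.

Let $x=\alpha(w)$ be a unit vector with successor $y=\beta(w)$, and put $u=\alpha'(w)/\|\alpha'(w)\|$. Then $\|u-x\|\le\gamma$, so $\|T(u)-\phi_h(x)\|\le(1+e^{Lh})\gamma$. The vector $y$ is a positive multiple of $T(u)$, and $V(y)=V(x)=V(\phi_h(x))$. Therefore
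\[
y=\sqrt{V(\phi_h(x))/V(T(u))}\;T(u).
\]
The points $\phi_h(x)$ range over a compact set that omits the origin. It follows that $\|y-\phi_h(x)\|\to0$ uniformly as $\gamma\to0$, which proves the first claim. The second follows from~\eqref{global} with $\eta_0=h^{p+1}$.
\end{proof}

Suppose that $V$ is an EQLF of the LCS, as in~\eqref{mechV}. Appending the LCP of~\eqref{lcs} as a decoupled block makes $V$ an EQLF of the DLCS. The decrease condition of~\cite[Theorem~2(i)]{RL} then holds with equality.

\section{Systems with One Contact}\label{sec:one}

In this section $n_c=1$. Two of our schemes use the sawtooth expansion of the square that Yarotsky~\cite{Yarotsky} applied to rectifier networks. For $t\in[0,1]$, let $s_0(t)=t$ and $s_j=2\min(s_{j-1},1-s_{j-1})$. From $4s_{j-1}(1-s_{j-1})=s_j+s_j(1-s_j)$ we obtain
\begin{equation}\label{saw}
t^2=t-\sum_{j=1}^k4^{-j}s_j(t)-4^{-k}s_k(t)\bigl(1-s_k(t)\bigr).
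\end{equation}
If $0\le u_0\le N$, then the numbers $u_j=Ns_j(u_0/N)$, read as zero when $N=0$, cost one gate each:
\begin{equation}\label{sawgate}
u_j=2u_{j-1}-2(2u_{j-1}-N)_+ .
\end{equation}

\subsection{The Smallest Defect with a P-matrix}

For an LCS that switches, Theorem~\ref{thm:lower}(ii) shows that a deterministic DLCS with $\eta\le c_1h/2$ has $\epsilon\ge(c_1/2)^2h^24^{-m}$. The next theorem attains this bound up to a constant factor once $h\le4^{-m}$.

\begin{theorem}\label{thm:Psharp}
Let $n_c=1$. For all $m\ge2$ and $h\in(0,1]$ there is a DLCS of size $m$ with a P-matrix for which $\eta$ and $\epsilon$ are $O(h^24^{-m}+h^3)$.
\end{theorem}
\begin{proof}
Here $f(x)=\tA x+\tC(c^Tx)_+$ for some vector $c$. Let $\|x\|\le1$ and put
\[
p=c^Tx,\qquad r=c^T(x+hf(x)),\qquad u_0=p_++r_+,\qquad N=|p|+|r|=2u_0-p-r .
\]
These quantities cost two gates. Checking the possible signs of $p$ and $r$ gives $\int_0^1((1-s)p+sr)_+\,ds=u_0^2/(2N)$. Since $f$ is Lipschitz and $\phi_s(x)=x+sf(x)+O(s^2)$,
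\[
\phi_h(x)=x+\int_0^hf(x+sf(x))\,ds+O(h^3)
=x+h\tA x+\frac{h^2}{2}\tA f(x)+\frac h2\,\tC\,\frac{u_0^2}{N}+O(h^3).
\]
Define the successor of $x$ by dropping the remainder and replacing $u_0^2/N$ with $u_0-\sum_{j=1}^{m-2}4^{-j}u_j$. By~\eqref{sawgate} this map has $m$ gates. By~\eqref{saw} the replacement is exact if $pr\ge0$, because then $u_0\in\{0,N\}$. Otherwise $N=|r-p|=O(h)$, and the error of the replacement is at most $4^{1-m}N$. This bounds $\eta$. The bound on $\epsilon$ follows because $V(\phi_h(x))=V(x)$ and $V$ is Lipschitz on bounded sets.
\end{proof}

\subsection{A Conservative Scheme of Size Six}\label{sec:six}

Consider~\eqref{mech} with $n_c=1$ and $J\ne0$. In the variables $(K^{1/2}q,M^{1/2}v)$ the system reads $\dot x=\frac12S\nabla V(x)$ with $S$ skew-symmetric and invertible. After an orthogonal change of variables,
\[
V(x)=\|x\|^2+(\nu^2-1)([x]_1)_+^2,\qquad Se_1=\omega e_2,
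\]
for some $\nu>1$ and $\omega>0$. For \texttt{hem2} one can take $x=(-[q]_1,[v]_1,[q]_2-[q]_1,[v]_2)$, with $\omega=1$ and $\nu=\sqrt2$.

The matrix $S'=S-\omega(e_2e_1^T-e_1e_2^T)$ is skew-symmetric and $S'e_1=0$. Hence $e^{hS'}$ preserves both $[x]_1$ and $V$. The remaining field $f(x)-S'x$ moves only the first two coordinates. In the variables
\[
z=(z_1,z_2)=\bigl([x]_1+(\nu-1)([x]_1)_+,\ [x]_2\bigr),
\]
it turns $z$ counterclockwise about the origin, with angular speed $\omega$ where $z_1<0$ and $\nu\omega$ where $z_1>0$. We call this the \emph{planar flow}. Note that $V=\|z\|^2+\sum_{i>2}[x]_i^2$.

Given a planar DLCS that preserves $\|z\|$, we form a step in $\R^n$ as follows: compute $z$, apply the planar DLCS, convert back to $x$, and apply $e^{hS'}$. This step conserves $V$. Each conversion costs one gate, so the size grows by two. The LCP matrix is block lower triangular, with the planar matrix and two entries $1$ on the diagonal. Solving block by block shows that it is a Q-matrix and an R$_0$-matrix if the planar matrix is. With the exact planar flow, the step would be $x+hf(x)+O(h^2)\|x\|$. The error of the actual step is therefore $O(h^2)\|x\|$ plus a constant multiple of the planar error.

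We now specify the planar DLCS. Let $R=\mathrm{diag}(-1,1)$ and $a_\chi=(\cos\frac\chi2,-\sin\frac\chi2)$, so that $R(I-2a_\chi a_\chi^T)$ is the rotation by $\chi$. With $p=a_{\omega h}^Tz$ and $r=a_{\nu\omega h}^Tz$, define
\begin{subequations}\label{six}
\begin{gather}
z^+=R\,(z+2\mu_3a_{\omega h}-2\mu_4a_{\nu\omega h}),\\
0\le\begin{pmatrix}\mu_1\\ \mu_2\\ \mu_3\\ \mu_4\end{pmatrix}\perp
\begin{pmatrix}p-2r\\2p-r\\p\\-r\end{pmatrix}+
\begin{pmatrix}1&2&0&0\\2&1&0&0\\1&0&1&0\\0&1&0&1\end{pmatrix}
\begin{pmatrix}\mu_1\\ \mu_2\\ \mu_3\\ \mu_4\end{pmatrix}\ge0 .
\end{gather}
\end{subequations}
The matrix is nonnegative with positive diagonal, so it is a Q-matrix and an R$_0$-matrix~\cite{CPS}.

\begin{theorem}\label{thm:six}
For~\eqref{mech} with one contact, the scheme of size six built from~\eqref{six} is conservative, and all of its trajectories converge with order one.
\end{theorem}
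\begin{proof}
The last two rows give $\mu_3=(-p-\mu_1)_+$ and $\mu_4=(r-\mu_2)_+$. We claim that every solution is of one of three types:
\begin{enumerate}[(a)]
\item $p\le0$ and $(\mu_3,\mu_4)=(-p,0)$;
\item $r\ge0$ and $(\mu_3,\mu_4)=(0,r)$;
\item $pr\le0$ and $(\mu_3,\mu_4)=(0,0)$.
\end{enumerate}
If $\mu_1=0<\mu_2$, then $\mu_2=r-2p$ and the first slack is $-3p$, which gives (a). If $\mu_2=0<\mu_1$, then $\mu_1=2r-p$ and the second slack is $3r$, which gives (b). If both are positive, then $(\mu_1,\mu_2)=(-p,r)$, which gives (c). If both vanish, adding the first two rows gives $p\ge r$. We then have (a), (b) or (c) according as $p\le0$, $r\ge0$ or $r<0<p$.

In types (a) and (b), $z$ is rotated by $\omega h$ and by $\nu\omega h$. In type (c) some $\chi\in[\omega h,\nu\omega h]$ has $a_\chi^Tz=0$, and $z^+=Rz$ is the rotation of $z$ by $\chi$. Thus $z$ is always turned through an angle $\chi\in[\omega h,\nu\omega h]$, and the scheme is conservative.

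Let $V(x_0)=1$ and $\nu\omega h\le1/2$. Call a step \emph{exceptional} if $|z_1|\le2\nu\omega h|z_2|$. At any other step, the first coordinate keeps its strict sign under rotations by angles up to $\nu\omega h$. Then $p$ and $r$ both have this sign, and~\eqref{six} reproduces the planar flow exactly. At an exceptional step the planar error is at most $\nu\omega h\|z\|\le2\nu\omega h|z_2|$. By~\eqref{global}, it remains to bound the sum of $|z_2|$ over the exceptional steps.

To this end put $s=z_1/h$ and
\[
G(s,z_2)=\sign(sz_2)\min(|s|,3\nu\omega|z_2|).
\]
This is the number $s\sign z_2$ truncated at $\pm3\nu\omega|z_2|$. It is a Lipschitz function of $(s,z_2)$, and $|G|\le3\nu\omega$ along the trajectory. A full step changes $z_2$ by $O(h)$. Since $e^{hS'}$ preserves $[x]_1$, it replaces $z_1$ by $z_1\cos\chi-z_2\sin\chi$. So it replaces $s$ by $s-\gamma z_2+O(h)$, where $\gamma=(\sin\chi)/h\in[\omega/2,\nu\omega]$. Every step therefore increases $G$ by at most $O(h)$. At an exceptional step both $s$ and $s-\gamma z_2$ are within the truncation limits, so $G$ changes by $-\gamma|z_2|+O(h)$. Summing over the first $k$ steps gives
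\[
\frac\omega2\sum_{\text{exceptional}}|z_2|\le6\nu\omega+O(kh).
\]
The sum of the step errors is thus $O(h(1+kh))$, and~\eqref{global} completes the proof.
\end{proof}

\subsection{A Conservative Scheme of Optimal Size}

The scheme above makes errors of order $h$ at a few steps, as Theorem~\ref{thm:lower}(i) requires of any conservative scheme of bounded size. Finally, we show that the dependence on $m$ in that bound is also sharp.

\begin{theorem}\label{thm:Qsharp}
Consider~\eqref{mech} with one contact. There is $m_0$ such that, for all $m\ge m_0$ and all sufficiently small $h$, some conservative DLCS of size at most $m$ has $\eta=O(h2^{-m}+h^2)$ and a matrix that is a Q-matrix and an R$_0$-matrix. Consequently, for each sufficiently large fixed $c_2$, the smallest size of a conservative DLCS with $\eta\le c_2h^2$ differs from $\log_2(1/h)$ by a bounded amount as $h\to0$.
\end{theorem}
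\begin{proof}
By \S\ref{sec:six} it suffices to construct a planar DLCS. Identify the plane with $\mathbb C$. In time $h$ the planar flow sends the angle $\vartheta$ to $\vartheta+\chi(\vartheta)$. The function $\chi$ is continuous, affine on each of the two short arcs $[-\frac\pi2-\omega h,-\frac\pi2]$ and $[\frac\pi2-\nu\omega h,\frac\pi2]$, and constant on each of the other two arcs. Its slope is at most $\nu$ in absolute value. The endpoints of the short arcs and the angles $0$ and $\pi$ give the vertices of a hexagon inscribed in the unit circle. At a vertex put $\zeta=e^{\ii\chi(\vartheta)/2}$ and $\xi=e^{\ii\vartheta}\zeta$.

Fix $k\ge1$. For the point $w=(1-t)e^{\ii\vartheta'}+te^{\ii\vartheta''}$ on the side between two consecutive vertices, let
\[
\xi_a=(1-a)\xi'+a\xi'',\qquad \zeta_b=(1-b)\zeta'+b\zeta'',\qquad
\alpha(w)=\xi_a\overline{\zeta_b},\qquad \beta(w)=\xi_a\zeta_b .
\]
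Here $a=b=t$ on the four long sides, while $a=t+2^{-k}s_k(t)$ and $b=t-2^{-k}s_k(t)$ on the two short sides. In both cases $a,b\in[0,1]$. Extend $\alpha$ and $\beta$ by positive homogeneity. Clearly $|\alpha|=|\beta|$.

On a long side $\zeta$ is constant, so $\alpha(w)=w$ and $\beta$ is the exact planar flow. On a short side, $\xi_a$ and $\zeta_b$ move along chords of length $O(h)$, so their arguments are affine in $a$ and $b$ up to $O(h^2)$. With $\vartheta=(1-t)\vartheta'+t\vartheta''$, the arguments of $\alpha(w)$ and $\beta(w)$ are therefore $\vartheta$ and $\vartheta+\chi(\vartheta)$ up to $O(h2^{-k}+h^2)$. This proves~\eqref{homotopy} for small $h$. It also shows that $\beta\circ\alpha^{-1}$ has planar local error $O(h2^{-k}+h^2)$.

It remains to count the gates. On a short side, $\alpha$ and $\beta$ are linear combinations of $1$, $a$, $b$ and $ab$, and~\eqref{saw} gives
\[
ab=t^2-4^{-k}s_k(t)^2=t-\sum_{j=1}^k4^{-j}s_j(t)-4^{-k}s_k(t).
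\]
So $(\alpha,\beta)$ is a PL map with six pieces plus, on each short side, a linear combination of $s_k(t)$ and $\sum_{j=1}^k4^{-j}s_j(t)$. Let $N$ and $u_0$ be linear on the six sectors, with $N=1$ at every vertex. Let $u_0$ take the values $0$ and $1$ at the vertices and change exactly along the two short sides. The $k$ gates~\eqref{sawgate} give $H_1=u_k$ and $H_2=\sum_{j=1}^k4^{-j}u_j$. These vanish on the long sides. They equal the two required functions on both short sides, because $s_j(1-t)=s_j(t)$ for $j\ge1$. On the short sides $0\le H_i\le1\le2|\mathrm{Im}\,w|$, so the functions $\min(H_i,2(\pm\mathrm{Im}\,w)_+)$ separate one side from the other. By Lemma~\ref{lem:pl}(b), $(\alpha,\beta)$ has $k+O(1)$ gates in total, and Lemma~\ref{lem:realize} proves the first claim.

For the second claim, take $m=\lceil\log_2(1/h)\rceil$ for the upper bound. The lower bound is Theorem~\ref{thm:lower}(i) with $\epsilon=0$.
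\end{proof}

\section{Conclusions \& Future Work}

A conservative LCS that switches can be simulated by a DLCS with exact conservation of energy, but only if some states have several isolated successors. The Q-matrices that are also R$_0$-matrices are rich enough for this, and the P-matrices and positive semidefinite matrices are not. For mechanical systems with one contact we found the optimal relation between size, accuracy and energy defect in both settings. Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:flex} gives no bound on the size of the LCP. We do not know whether bounded size suffices for convergence, or logarithmic size for local error $O(h^2)$, when there are several coupled contacts.
\item The LCP in~\eqref{six} is solved by checking a few cases. The LCPs of Theorem~\ref{thm:flex} are always solvable, but we have no efficient algorithm for them.
\item We assumed that the pieces of the energy are positive definite. Free bodies lead to semidefinite pieces and a general EQLF may have indefinite ones. The folding argument does not apply in those cases.
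\end{itemize}

\begin{thebibliography}{99}

\bibitem{AB} P.~Abramenko and K.~S. Brown. \emph{Buildings: Theory and Applications}. Springer, 2008.

\bibitem{Acary} V.~Acary. Energy conservation and dissipation properties of time-integration methods for the nonsmooth elastodynamics with contact. arXiv:1410.2499, 2014.

\bibitem{AFMP} A.~Aydinoglu, M.~Fazlyab, M.~Morari, and M.~Posa. Stability analysis of complementarity systems with neural network controllers. arXiv:2011.07626, 2020.

\bibitem{BDZ} S.~Bilbao, M.~Ducceschi, and F.~Zama. Explicit exactly energy-conserving methods for Hamiltonian systems. arXiv:2206.12391, 2022.

\bibitem{Brehm} U.~Brehm. Extensions of distance reducing mappings to piecewise congruent mappings on $\R^m$. \emph{J. Geom.}, 16:187--193, 1981.

\bibitem{CPS06} M.~K. {\c C}amlibel, J.-S. Pang, and J.~Shen. Lyapunov stability of complementarity and extended systems. \emph{SIAM J. Optim.}, 17:1056--1101, 2006.

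\bibitem{Celledoni} E.~Celledoni, R.~I. McLachlan, D.~I. McLaren, B.~Owren, G.~R.~W. Quispel, and W.~M. Wright. Energy-preserving Runge--Kutta methods. \emph{ESAIM Math. Model. Numer. Anal.}, 43:645--649, 2009.

\bibitem{CvW} V.~Chatziioannou and M.~van Walstijn. Energy conserving schemes for the simulation of musical instrument contact dynamics. \emph{J. Sound Vib.}, 339:262--279, 2015.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang, and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{EL} B.~C. Eaves and C.~E. Lemke. Equivalence of LCP and PLS. \emph{Math. Oper. Res.}, 6:475--484, 1981.

\bibitem{GM} Z.~Ge and J.~E. Marsden. Lie--Poisson Hamilton--Jacobi theory and Lie--Poisson integrators. \emph{Phys. Lett. A}, 133:134--139, 1988.

\bibitem{Gonzalez} O.~Gonzalez. Time integration and discrete Hamiltonian systems. \emph{J. Nonlinear Sci.}, 6:449--467, 1996.

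\bibitem{GAB} S.~Greenhalgh, V.~Acary, and B.~Brogliato. On preserving dissipativity properties of linear complementarity dynamical systems with the $\theta$-method. \emph{Numer. Math.}, 125:601--637, 2013.

\bibitem{HSW} W.~P. M.~H. Heemels, J.~M. Schumacher, and S.~Weiland. Linear complementarity systems. \emph{SIAM J. Appl. Math.}, 60:1234--1269, 2000.

\bibitem{JG} C.~Jones and M.~S. Gowda. On the connectedness of solution sets in linear complementarity problems. \emph{Linear Algebra Appl.}, 272:33--44, 1998.

\bibitem{KP} D.~M. Kaufman and D.~K. Pai. Geometric numerical integration of inequality constrained, nonsmooth Hamiltonian systems. arXiv:1007.2233, 2010.

\bibitem{KW} R.~Krause and M.~Walloth. Presentation and comparison of selected algorithms for dynamic contact based on the Newmark scheme. \emph{Appl. Numer. Math.}, 62:1393--1410, 2012.

\bibitem{LR} J.~C. Lagarias and E.~Rains. Dynamics of a family of piecewise-linear area-preserving plane maps II. Invariant circles. \emph{J. Difference Equ. Appl.}, 11:1137--1163, 2005.

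\bibitem{LC} T.~A. Laursen and V.~Chawla. Design of energy conserving algorithms for frictionless dynamic contact problems. \emph{Internat. J. Numer. Methods Engrg.}, 40:863--886, 1997.

\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:393--404, 1954.

\bibitem{Ovch} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.}, 43:297--302, 2002.

\bibitem{PY} A.~Petrunin and A.~Yashinski. Piecewise distance preserving maps. arXiv:1405.6606, 2014.

\bibitem{RL} A.~U. Raghunathan and J.~T. Linderoth. Stability analysis of discrete-time linear complementarity systems. arXiv:2012.13287, 2020.

\bibitem{Vogtmann} K.~Vogtmann. Spherical posets and homology stability for $O_{n,n}$. \emph{Topology}, 20:119--132, 1981.

\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

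\bibitem{Zeeman} E.~C. Zeeman. Relative simplicial approximation. \emph{Proc. Cambridge Philos. Soc.}, 60:39--43, 1964.

\end{thebibliography}

\end{document}
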